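# Bag Determinacy of Boolean Conjunctive Queries over Restricted Data. The Role of Products.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kwiecień, Marcinkowski and Ostropolski-Nalewaja proved that determinacy of boolean conjunctive queries is decidable under bag semantics. Their theorem concerns all finite databases, and its proof builds counterexamples by adding and multiplying databases. We ask what happens when only some databases are legal.

First, fix a finite set of disjunctive dependencies with connected bodies and no existential quantifiers, and let queries also use unconstrained relations. We show that determinacy is decidable if the set is equivalent to a set of Horn dependencies, and undecidable otherwise. So keys preserve decidability, while a single "at most two" constraint destroys it.

Second, fix a decidable class of simple unlabelled graphs closed under subgraphs, disjoint unions and adding bridges. Determinacy over this class is decidable if the class is closed under direct products. Otherwise it is at least as hard as Hilbert's tenth problem over the rationals, which recent preprints show to be undecidable. Forests and planar graphs are on the hard side.

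Under set semantics all these problems are decidable.

## 1 Introduction

### 1.1 The context

Under bag semantics [CV93] the answer $q(D)$ to a boolean conjunctive query (CQ) is the number of homomorphisms from $q$ to $D$. We want to know when some of these numbers determine another one.

**Definition 1.** Let $\mathcal K$ be a class of finite structures. A finite set $V$ of queries (the views) *determines* a query $q$ *over* $\mathcal K$ if, for all $D,D'\in\mathcal K$,
$$(\forall v\in V\;\; v(D)=v(D'))\implies q(D)=q(D').$$
$\mathrm{Det}(\mathcal K)$ is the problem of deciding this for given boolean CQs.

The main theorem of [KMO22] says that $\mathrm{Det}(\mathcal K)$ is decidable when $\mathcal K$ contains all finite structures. The algorithm discards the views that $q$ does not imply. It then represents each query by the vector of multiplicities of its connected components, and checks whether the vector of $q$ lies in the span of the others.

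Few problems behave so well under bag semantics. Even containment of boolean CQs has recently been shown undecidable [C26, KL26].

Databases, however, are seldom arbitrary. They obey integrity constraints, or they are known to be forests, or planar. The argument of [KMO22] does not automatically survive such restrictions, because its counterexamples are built with disjoint unions and direct products. Most natural restrictions are preserved by disjoint unions, but many are not preserved by products. Is this a limitation of the proof, or of the theorem?

### 1.2 Our contribution (and what is left open)

It is easy to see that the span criterion can fail.

**Example 2.** Let $K_2$ be an edge, $P_3$ a path on three vertices and $C_4$ a cycle on four. A closed walk $x_1x_2x_3x_4$ in a forest has $x_1=x_3$ or $x_2=x_4$. So $C_4(G)=2P_3(G)-K_2(G)$ for every forest $G$, and two connected views determine a third connected query.

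One might hope to repair the algorithm by taking such identities into account. We show, in two settings, that the identities are enough to encode hard problems.

**Definition 3.** A *dependency* is a sentence
$$\forall\bar z\;\big(\theta(\bar z)\to\alpha_1\vee\dots\vee\alpha_r\big),\qquad r\ge0,$$
where $\theta$ is a conjunction of relational atoms containing all the variables, and each $\alpha_i$ is a relational atom or an equality. It is *connected* if $\theta$ is connected, and *Horn* if $r\le1$.

We write $\mathrm{Mod}(\Gamma)$ for the class of finite models of $\Gamma$. The schema is part of the input, so queries may also use relations that $\Gamma$ does not mention.

**Theorem 1.** *Let $\Gamma$ be a finite set of connected dependencies. If $\Gamma$ is equivalent, on finite structures, to a set of Horn dependencies, then $\mathrm{Det}(\mathrm{Mod}(\Gamma))$ is decidable. Otherwise it is undecidable.*

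The first case holds exactly when $\mathrm{Mod}(\Gamma)$ is closed under products. It includes all sets of functional dependencies. The second case includes the single constraint "each element has at most two $R$-successors", and the single constraint $T(x)\to A(x)\vee B(x)$.

The unconstrained relations help a great deal in the proof of Theorem 1. In our second setting there are none. The data is a simple graph without labels, and the queries are arbitrary boolean CQs over its edge relation.

**Definition 4.** A class of finite simple graphs is *addable* if it contains the one-vertex graph and is closed under subgraphs, disjoint unions, and adding an edge between two different components.

**Theorem 2.** *Let $\mathcal C$ be an addable class with decidable membership. If $\mathcal C$ is closed under products, then $\mathrm{Det}(\mathcal C)$ is decidable. Otherwise Hilbert's tenth problem over $\mathbb Q$ many-one reduces to the complement of $\mathrm{Det}(\mathcal C)$.*

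By the recent preprints [O26, BB26], the second alternative means undecidability. This conclusion is our only use of them.

Triangle-free graphs and $k$-colourable graphs are on the decidable side. Every addable class that omits some bipartite graph is on the other side, because it contains all stars, and $K_{1,t}\times K_{1,t}$ contains $K_{t,t}$. This covers forests, planar graphs, and graphs of treewidth at most $k$, for each $k\ge1$.

For all the classes in Theorems 1 and 2, both set-semantics determinacy and bag equivalence of boolean CQs remain decidable (Lemma 10).

On the way we sharpen the undecidability result of [KMO22] for unions of boolean CQs. Call a *pattern* a boolean CQ whose atoms may have the form $(R_1\vee\dots\vee R_s)(x,y)$, with multiplicities added. This is a union whose disjuncts all have the same shape.

**Theorem 3.** *Determinacy of patterns is undecidable, both over all structures and over all edge-coloured multigraphs.*

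**Future work.** We do not classify disconnected dependencies, dependencies with existential quantifiers, or graph classes that are not addable. We also do not know whether undecidability for forests has a proof that avoids Hilbert's tenth problem over $\mathbb Q$.

### 1.3 The tools. And related work.

The positive halves of Theorems 1 and 2 are the argument of [KMO22], carried out inside a class. The new part is the two lower bounds.

Encoding polynomials by bag queries goes back to [IR95]. The proof for unions in [KMO22] combines this encoding with a trick from [SV05], in which the two databases exchange the truth values of two nullary predicates. Our databases also make an exchange, but they exchange two *scales*. This can be enforced by products of queries.

The link between Horn sentences and products is due to McKinsey [M43]. Inversion over quotients and linear independence of homomorphism counts are Lovász's methods [L67, L12]. Moving the unknowns of a system close to 1 is a familiar step in hardness proofs over the reals, see [AAM18]. The word "addable" is adapted from [MSW05].

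Some neighbouring questions have been studied. Bag equivalence under dependencies is the subject of [CG09]. Seppelt [S23] investigates which counts are determined by infinite families of counts, so he restricts the views rather than the data. Böker et al. [B+23] ask whether *given* numbers are the homomorphism counts of a graph from a class. That problem is decidable for the classes of Theorem 2. We know of no earlier classification of bag determinacy over restricted data.

## 2 Preliminaries

### 2.1 Database theory notions

A structure is a finite set of facts, and all arities are positive. A graph is a structure with one symmetric irreflexive relation. Queries do not see its isolated vertices.

For a CQ $\varphi$ with free variables, $\varphi(\bar a)$ is the number of satisfying assignments of its quantified variables. An equality inside a CQ stands for identification of two variables. By $q\cdot q'$ we mean the conjunction of $q$ and $q'$ on disjoint variables.

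When two structures $D,D'$ are being compared, $\Delta q$ denotes $q(D')-q(D)$.

### 2.2 Graph theoretic tools

We write $A+B$ for the disjoint union and $A\times B$ for the direct product.

**Fact 5** ([L67]). *We have $(q\cdot q')(A)=q(A)q'(A)$ and $q(A\times B)=q(A)q(B)$. If $q$ is connected, then $q(A+B)=q(A)+q(B)$.*

For rooted graphs, $\hom^\bullet(F,G)$ is the number of root-preserving homomorphisms. The following standard lemma is proved in the Appendix.

**Lemma 6.** *Let $\mathcal C$ be closed under subgraphs, and let $F_1,\dots,F_b\in\mathcal C$ be pairwise non-isomorphic rooted graphs. Then the functions $\hom^\bullet(F_k,\cdot)$ are linearly independent on the rooted members of $\mathcal C$.*

### 2.3 Our sources of undecidability

**Fact 7** (Gurevich [G66]). *The following problem is undecidable. Given a finite alphabet $\Sigma$, a finite set of equations $ab=c$ with $a,b,c\in\Sigma$, and letters $a_0,b_0\in\Sigma$, does every solution of the equations in a finite semigroup satisfy $a_0=b_0$?*

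The usual formulation has arbitrary words. It is brought to this form by naming their prefixes with new letters, and identifying the letters that name the two sides of a hypothesis.

**Problem 8** (Hilbert's tenth problem over $\mathbb Q$). Given a polynomial with integer coefficients, in any number of variables, decide whether it has a rational zero.

## 3 The case with products

Let $\mathcal K$ be closed under $+$ and $\times$, and fix $V$ and $q$. We may assume that $q$ is positive on some member of $\mathcal K$, since otherwise it is trivially determined.

Let $V_+$ consist of the views that are positive on every member of $\mathcal K$ on which $q$ is positive. Let $w_1,\dots,w_k$ list the connected components of the queries in $V_+\cup\{q\}$, where two components are identified if they agree on all of $\mathcal K$. For each such query $v$, let $\vec v\in\mathbb N^k$ record the multiplicities of its components. Thus $v=\prod_i w_i^{\vec v(i)}$ on $\mathcal K$.

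**Lemma 9.** *$V$ determines $q$ over $\mathcal K$ if and only if $\vec q\in\mathrm{span}\{\vec v: v\in V_+\}$.*

*Proof.* ($\Leftarrow$) Let $D,D'$ agree on $V$. If $q$ vanishes on both we are done, so suppose $q(D)>0$. Then all the views in $V_+$ are positive on both structures. By the span condition each $w_i$ occurs in one of these views, so each $w_i$ is positive on both structures too. Taking logarithms gives $q(D)=q(D')$.

($\Rightarrow$) Suppose $\vec q$ is not in the span. Choose $z\in\mathbb Z^k$ orthogonal to each $\vec v$ with $v\in V_+$, but not to $\vec q$.

For each $v\in V\setminus V_+$ some member of $\mathcal K$ has $q>0$ and $v=0$. Multiplying these structures, we get $Q\in\mathcal K$ on which $q$ is positive and all such $v$ vanish. (If $V=V_+$, take any $Q\in\mathcal K$ with $q(Q)>0$.) Every $w_i(Q)$ is positive.

The $w_i$ are distinct non-zero multiplicative functions on $(\mathcal K,\times)$. By Dedekind's lemma on characters they are linearly independent. So there are $D_1,\dots,D_k\in\mathcal K$ such that the vectors $s_j=(w_i(D_j\times Q))_{i\le k}$ form a basis of $\mathbb Q^k$.

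Their sum $p$ has positive entries. For a rational $t\ne1$ close to 1, the vector $p'=(t^{z_i}p_i)_i$ is again a positive rational combination of the $s_j$. After multiplication by a common positive integer, $p$ and $p'$ become the vectors of counts of two disjoint unions $D,D'$ of copies of the structures $D_j\times Q$.

Both $D$ and $D'$ map homomorphically to $Q$, so the views outside $V_+$ vanish on them. For $v\in V_+\cup\{q\}$ we have $v(D')=t^{\langle z,\vec v\rangle}v(D)>0$. Hence $D,D'$ is a counterexample. ∎

To apply the criterion we need one more routine lemma, also proved in the Appendix.

**Lemma 10.** *Let $\mathcal K$ be decidable and closed under induced substructures. Then satisfiability, set containment, set determinacy and bag equivalence of boolean CQs over $\mathcal K$ are decidable.*

All dependencies are preserved under induced substructures, connected ones under $+$, and Horn ones under $\times$. So Lemmas 9 and 10 prove **the positive halves of Theorems 1 and 2.**

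## 4 The case of patterns

In this section we prove Theorem 3.

**Definition 11.** A *multigraph* $M$ is a finite set of vertices together with, for each colour $i$, a matrix $M_i$ of natural numbers indexed by the vertices. We regard a pattern as a directed graph, without isolated vertices, whose edges are labelled with non-empty sets of colours. Its value on $M$ is
$$\sum_\phi\ \prod_{(x,y)\text{ labelled }S}\ \sum_{i\in S}M_i(\phi(x),\phi(y)),$$
where $\phi$ ranges over all maps from the vertices of the pattern to those of $M$. Ordinary structures are the multigraphs with 0/1 matrices.

### 4.1 Equations between cycles

Let $O$ be the 8-cycle formed by two paths from $x$ to $y$, each oriented as $\rightarrow\leftarrow\rightarrow\leftarrow$. A *colouring* of $O$ is a pattern that gives each edge of $O$ a single colour.

Given colourings $f_0,g_0,\dots,f_m,g_m$, call a multigraph $N$ a *witness* if
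$$f_0(N)\ne g_0(N)\qquad\text{and}\qquad f_i(N)=g_i(N)\ \text{ for }1\le i\le m.$$

**Lemma 12.** *From an instance of Fact 7 one can compute colourings that have no witness if the answer is "yes", and have a witness with 0/1 matrices if the answer is "no".*

*Proof.* The colours are $\Sigma\cup\{o\}$, for a new letter $o$. Put $X_a=N_aN_o^{\mathsf T}$ and $X_{ab}=X_aX_b$. For two-letter words $u,w$, the number
$$\langle u,w\rangle=\sum_{x,y}X_u(x,y)X_w(x,y)$$
is the value of a colouring of $O$. Expanding $\sum_{x,y}(X_u(x,y)-X_w(x,y))^2$ shows that $X_u=X_w$ if and only if $\langle u,u\rangle=\langle u,w\rangle=\langle w,w\rangle$.

So we can choose the pairs $f_i,g_i$ with $i\ge1$ to express
$$X_aX_b=X_cX_o\ \text{ for each equation }ab=c,\qquad X_aX_o=X_oX_a\ \text{ for each }a\in\Sigma.\tag{1}$$
Let $f_0=\langle a_0o,a_0o\rangle$ and $g_0=\langle a_0o,b_0o\rangle$.

Suppose a finite semigroup has a solution with $a_0\neq b_0$. Adjoin an identity and take the resulting monoid as the vertex set. Let $N_o$ be the identity matrix, and let $N_a$ be the 0/1 matrix of the map $s\mapsto sa$. Then (1) holds. Moreover, $f_0$ counts all elements $s$, while $g_0$ counts those with $sa_0=sb_0$, and the identity is not among them. So $N$ is a witness.

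Conversely, let $N$ be any witness, and let $R$ be the image of $X_o$ over $\mathbb Q$. Since $X_o$ is symmetric, it is invertible on $R$. Each $X_a$ commutes with $X_o$, and so preserves $R$. By (1), the operators $Y_a=X_aX_o^{-1}$ on $R$ satisfy $Y_aY_b=Y_c$ for each equation $ab=c$.

From $f_0(N)\ne g_0(N)$ we get $X_{a_0}X_o\ne X_{b_0}X_o$, that is, $Y_{a_0}\ne Y_{b_0}$. Write the $Y_a$ as rational matrices and reduce them modulo a sufficiently large prime. This gives a solution in a finite semigroup with $a_0\ne b_0$. ∎

### 4.2 From one multigraph to two

A witness is a single multigraph, while determinacy compares two. We will force certain counts in the second multigraph to be proportional to those in the first. Equations between differences will then become equations between values.

Take two copies of the colours of Lemma 12, called *layers* 1 and 2. Add two further colours, and let $h$ and $\bar h$ be the one-edge patterns of these colours. For a colouring $f$, let $f^1$ and $f^2$ be its copies in the two layers. A colouring of $O$ by layer colours is *mixed* if it uses both layers.

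Let $[f,g]$ be the pattern that labels each edge of $O$ with two colours: its colour in $f^1$ and its colour in $g^2$. Then
$$[f,g]=f^1+g^2+\text{a sum of mixed colourings}.\tag{2}$$

Put $q=[f_0,g_0]\cdot h\cdot\bar h$, and let $V$ consist of:

- all mixed colourings, and $h\cdot\bar h$;
- $f_i^1\cdot h$, $\;g_i^1\cdot h$ and $[g_i,g_i]$, for $0\le i\le m$;
- $[f_i,g_i]$, for $1\le i\le m$.

Suppose $M,M'$ agree on $V$ but not on $q$. Then $h\cdot\bar h$ has the same non-zero value on both, and $\Delta[f_0,g_0]\ne0$. Put $\rho=h(M)/h(M')$. In passing from $M$ to $M'$, each $f_i^1$ and each $g_i^1$ is multiplied by $\rho$. So (2) gives, for $0\le i\le m$,
$$\Delta[f_i,g_i]-\Delta[g_i,g_i]=(\rho-1)\big(f_i^1(M)-g_i^1(M)\big).$$
The left side is non-zero for $i=0$, and zero otherwise. Hence $\rho\ne1$, and the first layer of $M$ is a witness.

Conversely, let $N$ be a witness. Build $M$ and $M'$ from the following vertex-disjoint parts:

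| | layer 1 | layer 2 | $h$-edges | $\bar h$-edges |
|---|---|---|---|---|
| $M$ | $N$ | $N+N$ | 2 | 1 |
| $M'$ | $N+N$ | $N$ | 1 | 2 |

Mixed colourings vanish on both, and the views containing $h$ agree. By (2) we have $\Delta[f,g]=f(N)-g(N)$. So all the views agree and $q$ does not. If $N$ has 0/1 matrices, then $M$ and $M'$ can be taken with 0/1 matrices too.

Together with Lemma 12, this proves Theorem 3. ∎

## 5 The case of dependencies

We now prove the negative half of Theorem 1. The plan is to show that one unavoidable disjunction in $\Gamma$ lets CQs imitate all patterns.

First we observe that views can forbid configurations. For a finite set $Z$ of boolean CQs, let $\mathcal K_Z$ consist of the members of $\mathcal K$ on which every $z\in Z$ vanishes.

**Lemma 13.** *$V$ determines $q$ over $\mathcal K_Z$ if and only if $V\cup Z\cup\{z\cdot q:z\in Z\}$ determines $q$ over $\mathcal K$.*

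*Proof.* The new views vanish on $\mathcal K_Z$, which gives ($\Leftarrow$). For ($\Rightarrow$), let $D,D'\in\mathcal K$ agree on all the views. If some $z(D)=z(D')$ is positive, we recover $q$ by dividing $z\cdot q$ by $z$. Otherwise both structures are in $\mathcal K_Z$. ∎

From now on $\mathcal K=\mathrm{Mod}(\Gamma)$, where $\Gamma$ is connected and not equivalent to a set of Horn dependencies.

**Lemma 14.** *There are a dependency $\theta\to\alpha_1\vee\dots\vee\alpha_r$ valid in $\mathcal K$, with $r\ge2$, and a structure $D_*\in\mathcal K$ with tuples $\bar c_1,\bar c_2$, such that $\bar c_i$ satisfies $\theta$ and $\alpha_i$, and no other disjunct.*

*Proof.* Delete disjuncts from each member of $\Gamma$ for as long as it stays valid in $\mathcal K$. The resulting set is equivalent to $\Gamma$, so one of its members has $r\ge2$. As $\alpha_i$ cannot be deleted, some $D_i\in\mathcal K$ has a tuple $\bar c_i$ as required. Take $D_*=D_1+D_2$. ∎

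Notice that $D_1\times D_2$ violates this dependency. This justifies the remark on products that follows Theorem 1.

**Lemma 15.** *Given $n$, one can compute a set $Z$, and CQs $E_S(x,y)$ for $\emptyset\ne S\subseteq\{1,\dots,n\}$, such that:*

1. *on every member of $\mathcal K_Z$ we have $E_S(x,y)=\sum_{i\in S}E_{\{i\}}(x,y)$;*
2. *every multigraph with $n$ colours is, up to isolated vertices, given by the matrices $E_{\{1\}},\dots,E_{\{n\}}$ of some member of $\mathcal K_Z$.*

*Proof.* Take new relations $U,G_1,\dots,G_n$. Put $\gamma_j=G_j(e,\bar z)\wedge\theta(\bar z)$, and
$$T_j(e)=\exists\bar z\,\gamma_j,\qquad A_j(e)=\exists\bar z\,(\gamma_j\wedge\alpha_1),\qquad B_j(e)=\exists\bar z\,(\gamma_j\wedge\alpha_2),$$
$$E_S(x,y)=\exists e\;\Big(U(e,x,y)\wedge\bigwedge_{j\in S}T_j(e)\wedge\bigwedge_{j\notin S}A_j(e)\Big).$$
Let $Z$ consist of the existential closures of:

- $\gamma_j\wedge\alpha_1\wedge\alpha_2$, and $\gamma_j\wedge\alpha_l$ for $l\ge3$, for every $j$;
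- $\bigwedge_jA_j(e)$, and $B_i(e)\wedge B_j(e)$ for $i\ne j$.

On $\mathcal K_Z$, the dependency and the first item give $T_j(e)=A_j(e)+B_j(e)$. Substitute this into $E_S$ and expand. By the second item, only the terms with exactly one $B$ survive. So
$$E_S(x,y)=\sum_{i\in S}\ \sum_e U(e,x,y)\,B_i(e)\prod_{j\ne i}A_j(e),$$
which proves the first claim.

For the second, start with $D_*$ and use new elements for the vertices and edges of the multigraph. For each edge $e$ of colour $i$ from $x$ to $y$, add the facts $U(e,x,y)$ and $G_i(e,\bar c_2)$, and the facts $G_j(e,\bar c_1)$ for $j\ne i$. The result satisfies $\Gamma$, which does not mention these relations.

For this $e$, the pair $(A_j(e),B_j(e))$ is $(0,1)$ when $j=i$ and $(1,0)$ otherwise. By the choice of $\bar c_1$ and $\bar c_2$, all of $Z$ vanishes. Each edge contributes exactly 1 to the appropriate matrix entry. ∎

Now translate a pattern into a CQ by replacing each edge labelled $S$ with a copy of $E_S$. By Lemma 15, determinacy of patterns over multigraphs is equivalent to determinacy of their translations over $\mathcal K_Z$. By Lemma 13 this is an instance of $\mathrm{Det}(\mathcal K)$. So Theorem 3 completes **the proof of Theorem 1.** ∎

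## 6 The case of graphs

Sections 6–8 prove the negative half of Theorem 2. Fix an addable class $\mathcal C$ that is not closed under products.

Lemma 13 is of little use here. Over forests, for example, every satisfiable query is positive as soon as the data has an edge. We cannot make unwanted counts vanish, so we will work in a small neighbourhood of one well chosen vector of counts.

We begin with a general form of Example 2.

**Lemma 16.** *There are a connected rooted graph $F_*$, pairwise non-isomorphic connected rooted graphs $F_1,\dots,F_b\in\mathcal C$ with $b\geq2$, and non-zero integers $\mu_1,\dots,\mu_b$ with $\mu_1=\mu_2=1$, such that*
$$\hom^\bullet(F_*,G)=\sum_{k=1}^b\mu_k\hom^\bullet(F_k,G)\qquad\text{for every rooted }G\in\mathcal C.$$

*Proof.* Some product of two members of $\mathcal C$ has a component $F\notin\mathcal C$. Let $\mathcal P$ be the set of those partitions $P$ of its vertices into independent sets for which the quotient graph $F/P$ is in $\mathcal C$. Write $P\le P'$ if $P$ refines $P'$. As $\mathcal C$ is closed under subgraphs, the kernel of every homomorphism from $F$ to a member of $\mathcal C$ lies in $\mathcal P$.

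In particular, the kernels of the two projections lie in $\mathcal P$. Their only common refinement is the partition into singletons, which is not in $\mathcal P$. Hence $\mathcal P$ has at least two minimal elements.

Define integers $\mu_P$ recursively by requiring $\sum_{P\in\mathcal P,\,P\le P'}\mu_P=1$ for every $P'\in\mathcal P$. List the partitions with $\mu_P\ne0$ as $P_1,\dots,P_b$, beginning with two minimal ones, and put $\mu_k=\mu_{P_k}$.

Number the vertices of $F$ from 1. Obtain $F_*$ by attaching $2^i$ leaves to vertex $i$, and root it at vertex 1. Obtain $F_k$ from $F_*$ by identifying the vertices within each block of $P_k$. Then $F_k\in\mathcal C$, since attaching leaves preserves membership. The numbers of leaves at the vertices of $F_k$, read in binary, are the blocks of $P_k$. So the $F_k$ are pairwise non-isomorphic.

Finally, a homomorphism from $F_*$ whose restriction to $F$ has kernel $P'$ is counted on the right side with total weight $\sum_{P_k\le P'}\mu_k=1$. ∎

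Next we place many copies of this identity along a path. Let $\ell$ be the number of vertices of $F_*$, and let $[b]=\{1,\dots,b\}$.

**Definition 17.** Let $n,L\ge1$. The *spine* is a path of length $(n+2)\ell$ with ends $s$ and $t$. Its *joints* $x_0,\dots,x_n$ lie at distances $\ell,2\ell,\dots,(n+1)\ell$ from $s$. For a word $\kappa=\kappa_0\dots\kappa_n$ over $[b]\cup\{*\}$, the connected query $H_\kappa$ is obtained from the spine by:

- gluing the root of a copy of $F_{\kappa_j}$ to $x_j$, for each $j$;
- attaching $L$ leaves to $s$, and $L$ pendant paths of length two to $t$.

Once the image of the spine is fixed, the glued graphs are mapped independently. So Lemma 16 gives, on $\mathcal C$,
$$H_{\dots*\dots}=\sum_{k=1}^b\mu_k\,H_{\dots k\dots}.\tag{3}$$

For a graph $G$, let $\vec H(G)$ be the vector of the numbers $H_\kappa(G)$ with $\kappa\in[b]^{n+1}$. Theorem 2 now follows from two lemmas.

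**Lemma 18.** *There is a vector $\pi\in\mathbb Q_{>0}^b$, with $\sum_{k\ge2}\mu_k\pi_k\ne0$, that has the following property. Given $n$, one can compute $L$ such that the vector*
$$y^0=\Big(\frac{\pi_{\kappa_0}\pi_{\kappa_1}\cdots\pi_{\kappa_n}}{\pi_2\,\pi_1^{\,n-1}}\Big)_{\kappa\in[b]^{n+1}}$$
*has a neighbourhood in which any two rational points $y,y'$ satisfy $Ny=\vec H(G)$ and $Ny'=\vec H(G')$, for some integer $N\geq1$ and some $G,G'\in\mathcal C$.*

**Lemma 19.** *From an integer polynomial $P$ one can compute $n$, $L$ and an instance $V,q$, consisting of products of the queries $H_\kappa$, such that $P$ has a rational zero if and only if $V$ does not determine $q$ over $\mathcal C$.*

It matters that $\pi$ does not depend on $n$. The reduction will use $\pi$ to choose $n$, and only then choose $L$.

## 7 Proof of Lemma 18

**Step 1. One joint.** For a rooted graph $J\in\mathcal C$, let $J^{(u)}\in\mathcal C$ be $J$ with $u$ pendant paths of length $\ell-1$ attached to its root. Put
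$$h(J)=\big(\hom^\bullet(F_k,J^{(2)})\big)_{k\in[b]}.$$
We claim that these vectors span $\mathbb Q^b$.

Suppose a vector $a$ is orthogonal to all of them. Then $\sum_ka_k\hom^\bullet(F_k,J^{(u)})=0$ for all $J$ and all $u\ge2$. This expression is a polynomial in $u$: sorting homomorphisms by the set of new paths they enter writes it as a finite combination of the $\binom ui$. So it vanishes at $u=0$ too, and Lemma 6 gives $a=0$.

Fix $J_1,\dots,J_b$ such that the vectors $h(J_i)$ form a basis. Let $\pi$ be a positive rational combination of them that lies outside the hyperplane $\sum_{k\ge2}\mu_k\pi_k=0$. All its entries are positive. These finitely many objects depend only on $\mathcal C$.

**Step 2. Many joints.** For $\iota\in[b]^{n+1}$, take the spine and glue the root of a copy of $J_{\iota_j}$ to each $x_j$. Let $d\ge3$ exceed all degrees in this graph. Attach $2d$ leaves to $s$. Attach $d$ new neighbours to $t$, and $d$ leaves to each of them. Call the result $G_\iota$. It arises from copies of the $J_i$ and single vertices by adding bridges, so $G_\iota\in\mathcal C$.

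Let $W_1(x)$ and $W_2(x)$ be the numbers of walks of length one and two that start at $x$. The vertex $s$ is the unique maximum of $W_1$, with value $2d+1$. The vertex $t$ is the unique maximum of $W_2$, since $W_2(t)>d^2$ and all other values are at most $d^2$.

**Step 3. Pinning the spine.** Let $c_\kappa(x,y)$ count the homomorphisms to $G_\iota$ from $H_\kappa$ without its $2L$ end attachments, with $s\mapsto x$ and $t\mapsto y$. Then
$$H_\kappa(G_\iota)=\sum_{x,y}W_1(x)^L\,W_2(y)^L\,c_\kappa(x,y).$$
By Step 2, the ratio $H_\kappa(G_\iota)/(W_1(s)W_2(t))^L$ tends to $c_\kappa(s,t)$ as $L\to\infty$.

The spine is the unique shortest path from $s$ to $t$ in $G_\iota$. So a homomorphism counted by $c_\kappa(s,t)$ is the identity on the spine. The image of $F_{\kappa_j}$ then stays within distance $\ell-1$ of $x_j$, hence inside a copy of $J_{\iota_j}^{(2)}$. Therefore
$$\lim_{L\to\infty}\frac{\vec H(G_\iota)}{(W_1(s)W_2(t))^L}=h(J_{\iota_0})\otimes\dots\otimes h(J_{\iota_n}).$$

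**Step 4. Choosing $L$.** As $\iota$ varies, these limits form a basis. The vector $y^0$ is a positive multiple of $\pi\otimes\dots\otimes\pi$, so its coordinates in this basis are strictly positive.

Both conditions are open. So, for all large $L$, the vectors $\vec H(G_\iota)$ themselves form a basis in which $y^0$ has strictly positive coordinates. We find such an $L$ by trying $L=1,2,\dots$ with exact arithmetic.

The positive combinations of the $\vec H(G_\iota)$ form the required neighbourhood. Given two rational points in it, clear the denominators of their coordinates and take the corresponding disjoint unions of the $G_\iota$. The $H_\kappa$ are connected, so their counts add. ∎

## 8 Proof of Lemma 19

For $1\le j\le n$ and $k\in[b]$, the *cell* $(j,k)$ is the word with $\kappa_0=k$, $\kappa_j=2$, and 1 in all other positions. We write $m_{j,k}$ for its query, and we speak of row $j$ and column $k$. The coordinate of $y^0$ at the cell $(j,k)$ is $\pi_k$.

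**We put into $V$ every $H_\kappa$ for which $\kappa\in[b]^{n+1}$ is not a cell.** The differences $\Delta m_{j,k}$ will be our unknowns. We add rows as we need them, and $n$ is their final number.

### 8.1 Linear equations

Identity (3) gives us two kinds of queries.

- A *column query* has $\kappa_0=k$, stars on a non-empty set $S\subseteq\{1,\dots,n\}$, and 1 elsewhere. The cells in its expansion are the $(j,k)$ with $j\in S$, each with coefficient $\mu_2\mu_1^{|S|-1}=1$. The other terms are already views. So, as a view, it says that $\sum_{j\in S}\Delta m_{j,k}=0$.
- The *row query* of row $j$ has $\kappa_0=*$, $\kappa_j=2$, and 1 elsewhere. Its value is exactly $\sum_k\mu_km_{j,k}$.

**Lemma 20.** *Any homogeneous rational linear equation in the $\Delta m_{j,k}$ can be imposed by adding new rows, column views and row views. More precisely, an assignment of rational differences to the old rows satisfies the equation if and only if it extends to one satisfying the conditions of the new views.*

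*Proof.* Let $k\ge2$, and let $i$ be a new row. Use column views to impose $\Delta m_{i,k}+\Delta m_{j,k}=0$, and $\Delta m_{i,l}=0$ for $l\notin\{1,k\}$. The row view of $i$ then says that $\Delta m_{i,1}=\mu_k\Delta m_{j,k}$. As $\mu_k\neq0$, we may assume that the equation mentions only column 1. We may also assume that its coefficients are integers.

A new row $i$ with $\Delta m_{i,1}+\Delta m_{j,1}=0$ provides a negated copy of an unknown, and doing this twice provides a copy. With enough copies, a non-trivial equation becomes a sum of distinct entries of column 1. This is a column view. ∎

### 8.2 A quadratic equation

A *gadget* consists of two rows $i$ and $j$. Its *rising* cells are $(i,1)$ and the $(j,k)$ with $k\ge2$. Its other cells are *falling*. It has the following views:

- the *pair views*, which are all products of a rising and a falling cell query;
- the product of the two row queries.

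Put
$$a=m_{i,1},\qquad r=\sum_{k\ge2}\mu_km_{i,k},\qquad \bar a=m_{j,1},\qquad \bar r=\sum_{k\ge2}\mu_km_{j,k}.$$
With $\sigma=\sum_{k\ge2}\mu_k\pi_k\ne0$, define
$$X_1=\frac{\Delta a}{\pi_1},\qquad X_2=-\frac{\Delta r}{\sigma},\qquad X_3=-\frac{\Delta\bar a}{\pi_1},\qquad X_4=\frac{\Delta\bar r}{\sigma}.\tag{4}$$

**Lemma 21.** *Suppose that each pair view of a gadget has the same positive value on $G,G'\in\mathcal C$. Then $G,G'$ agree on its remaining view if and only if $X_1X_4=X_2X_3$.*

*Proof.* By the assumption there is $\rho>0$ such that, in passing from $G$ to $G'$, the rising counts are multiplied by $\rho$ and the falling ones by $\rho^{-1}$. Evaluate $a,r,\bar a,\bar r$ on $G$. The remaining view changes by
$$(\rho a+\rho^{-1}r)(\rho^{-1}\bar a+\rho\bar r)-(a+r)(\bar a+\bar r)=(\rho^2-1)(a\bar r-\rho^{-2}r\bar a).$$
On the other hand,
$$\pi_1\sigma\,(X_1X_4-X_2X_3)=\Delta a\,\Delta\bar r-\Delta r\,\Delta\bar a=(\rho-1)^2(a\bar r-\rho^{-2}r\bar a).$$
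Since $\rho>0$, one expression vanishes exactly when the other does. ∎

### 8.3 Putting the pieces together

We can only realize counts near $y^0$, so we need equations whose solutions can be kept near a fixed point. The next lemma is proved in the Appendix.

**Lemma 22.** *From $P$ one can compute a system of homogeneous rational linear equations and of equations $X_1X_4=X_2X_3$, the latter on disjoint quadruples of distinct unknowns. The system has an unknown $\xi$, outside the quadruples, such that:*

1. *if the system has a rational solution with $\xi\ne0$, then $P$ has a rational zero;*
2. *if $P$ has a rational zero, then the system has rational solutions with $\xi\ne0$ in which all unknowns of the quadruples are arbitrarily close to 1.*

Give each quadruple its own gadget, and represent its unknowns by (4). Give each other unknown its own row $j$, and represent it by $\Delta m_{j,1}$. Impose the linear equations using Lemma 20. This fixes $n$, and Lemma 18 then supplies $L$.

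The set $V$ consists of the non-cell views, the gadget views, and the views from Lemma 20. Let $j_0$ be the row of $\xi$. The query $q$ is the product of $m_{j_0,1}$ and all the pair views.

**From a counterexample to a zero.** Let $G,G'\in\mathcal C$ agree on $V$ but not on $q$. Then all the pair views are positive, and $\Delta m_{j_0,1}\ne0$. By Lemmas 20 and 21, the differences give a rational solution of the system with $\xi\ne0$. So $P$ has a rational zero.

**From a zero to a counterexample.** Take a solution as in Lemma 22(2). We first define a rational vector $\delta$, indexed by $[b]^{n+1}$.

- On a gadget with rows $i,j$, and for $k\ge2$, put
$$\delta_{i,1}=X_1\pi_1,\qquad\delta_{i,k}=-X_2\pi_k,\qquad\delta_{j,1}=-X_3\pi_1,\qquad\delta_{j,k}=X_4\pi_k.$$
- In the row of any other unknown, put its value in column 1 and zeros elsewhere.
- Read as differences, these numbers represent our solution. So Lemma 20 extends them to the auxiliary rows.
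- Outside the cells, put $\delta=0$.

Let $w$ be equal to $|\delta|$ on the gadget cells and to $y^0$ elsewhere. If the quadruples are close enough to 1, then $w$ lies in the open neighbourhood from Lemma 18. For a small rational $\varepsilon\in(0,1)$, so do $w-\varepsilon\delta$ and $w+\varepsilon\delta$. We obtain $N\ge1$ and $G,G'\in\mathcal C$ with
$$\vec H(G)=N(w-\varepsilon\delta),\qquad\vec H(G')=N(w+\varepsilon\delta).$$

The vector of differences is $2N\varepsilon\delta$. So the non-cell views, the column views and the row views agree.

The vector $\delta$ is positive on the rising cells and negative on the falling ones. So the rising counts are multiplied by $(1+\varepsilon)/(1-\varepsilon)$, and the falling ones by its inverse. Hence the pair views agree and are positive. The quantities (4) are $2N\varepsilon$ times the values in our solution, so by Lemma 21 the remaining gadget views agree too.

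Finally, $\Delta m_{j_0,1}=2N\varepsilon\xi\ne0$, and so $q(G)\ne q(G')$. This completes **the proof of Lemma 19 and of Theorem 2.** ∎

## References

[AAM18] M. Abrahamsen, A. Adamaszek, T. Miltzow. The art gallery problem is ∃ℝ-complete. STOC 2018.

[BB26] M. Bhargava, A. Burungale. A Diophantine definition of ℤ in ℚ. arXiv:2611.16130.

[B+23] J. Böker, L. Härtel, N. Runde, T. Seppelt, C. Standke. The complexity of homomorphism reconstructibility. arXiv:2310.09009.

[C26] R. Chen. Undecidability of bag query containment and unconditional linear information inequalities. arXiv:2612.24918.

[CG09] R. Chirkova, M. Genesereth. Equivalence of SQL queries in presence of embedded dependencies. PODS 2009.

[CV93] S. Chaudhuri, M. Vardi. Optimization of real conjunctive queries. PODS 1993.

[G66] Y. Gurevich. The word problem for certain classes of semigroups. Algebra i Logika 5, 1966.

[IR95] Y. Ioannidis, R. Ramakrishnan. Containment of conjunctive queries: beyond relations as sets. ACM TODS 20, 1995.

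[KL26] G. Konstantinidis, X. Li. Diophantus strikes back: undecidability of bag containment. arXiv:2612.33121.

[KMO22] J. Kwiecień, J. Marcinkowski, P. Ostropolski-Nalewaja. Determinacy of real conjunctive queries. The boolean case. PODS 2022. arXiv:2112.12742.

[L67] L. Lovász. Operations with structures. Acta Math. Acad. Sci. Hungar. 18, 1967.

[L12] L. Lovász. *Large Networks and Graph Limits.* AMS, 2012.

[M43] J. C. C. McKinsey. The decision problem for some classes of sentences without quantifiers. J. Symbolic Logic 8, 1943.

[MSW05] C. McDiarmid, A. Steger, D. Welsh. Random planar graphs. J. Combin. Theory B 93, 2005.

[O26] OpenAI. Hilbert's tenth problem over the rational numbers. Preprint, 2026, github.com/openai/math.

[S23] T. Seppelt. Logical equivalences, homomorphism indistinguishability, and forbidden minors. arXiv:2302.11290.

[SV05] L. Segoufin, V. Vianu. Views and queries: determinacy and rewriting. PODS 2005.

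## Appendix. Proofs of the routine lemmas

### Proof of Lemma 6

Sort homomorphisms by their images and apply Möbius inversion. The number of rooted homomorphisms from $F$ *onto* $G$ (on vertices and on edges) is then a linear combination of the numbers $\hom^\bullet(F,G')$, where $G'$ ranges over the rooted subgraphs of $G$. The coefficients do not depend on $F$. So a linear relation among the $\hom^\bullet(F_k,\cdot)$ on $\mathcal C$ also holds for the surjective counts.

Among the $F_k$ with a non-zero coefficient, choose one with the largest total number of vertices and edges, and evaluate the relation on it. No other graph in the relation maps onto it, while it maps onto itself. This is a contradiction. ∎

### Proof of Lemma 10

Suppose we are given finitely many boolean CQs and $D\in\mathcal K$. Choose one match for each query that is true in $D$, and restrict $D$ to the elements used. The result is in $\mathcal K$, has bounded size, and gives every query the same truth value as $D$ does. So satisfiability, set containment and set determinacy can be decided by a finite search.

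For bag equivalence, let $w,w'$ have at most $c$ variables each, and write $D[Y]$ for the substructure induced by $Y$. By inclusion–exclusion, the number of homomorphisms from $w$ to $D$ with image exactly $X$ is
$$\sum_{Y\subseteq X}(-1)^{|X\setminus Y|}\,w(D[Y]).$$
Only sets $X$ with at most $c$ elements occur as images. So $w$ and $w'$ agree on $\mathcal K$ if and only if they agree on its members with at most $c$ elements. ∎

### Proof of Lemma 22

Introduce an unknown for each subterm of $P$. This turns $P=0$ into a system of affine equations and equations $xy=z$. Homogenize it with a new unknown $\xi$, obtaining linear equations and equations $xy=z\xi$. This system has a rational solution with $\xi\ne0$ exactly when $P$ has a rational zero.

Add an unknown $\eta$. For each equation $xy=z\xi$, add an unknown $\zeta$ and replace the equation by the two equations $xy=\eta\zeta$ and $z\xi=\eta\zeta$. An equation $uv=\eta\zeta$ is equivalent to
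$$(\eta+u)(\eta+v)=\eta\,(\eta+u+v+\zeta).$$
Name the four factors by a fresh quadruple of unknowns, using linear equations. The new system implies the old one, which gives the first claim.

For the second, multiply a solution of the old system with $\xi\ne0$ by a small rational $\tau>0$. Put $\eta=1$, and let each $\zeta$ be the corresponding product $xy$. Then $\xi\ne0$, and all four factors tend to 1 as $\tau\to0$. ∎
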